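# A SHARP ANGLE BOUND IN EXACT SEPARATION FOR LARGE SAMPLE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

Consider $B_n=(1/N)T_n^{1/2}X_nX_n^*T_n^{1/2}$, where $X_n$ is the $n\times N$ corner of an array of i.i.d. standardized complex variables with four moments, $n/N\to c\in(0,\infty)$, and $T_n$ is nonrandom and nonnegative definite. For bounded $T_n$ with a limiting spectrum, Bai and Silverstein showed that $B_n$ and $T_n$ have equally many eigenvalues above corresponding spectral gaps. We prove an inequality for eigenspaces which implies this count. Let $m$ be the Stieltjes transform of the spectral distribution of $(1/N)X_n^*T_nX_n$, or of its deterministic approximation. Suppose that both $-xm(x)$ and the relative distance from $x>0$ to the support of that distribution stay above a positive constant. Then, almost surely, the squared cosine of the largest principal angle between the sample eigenspace above $x$ and the population eigenspace above $-1/m(x)$ is at least $-m(x)/(xm'(x))-o(1)$. Nothing further is assumed about $T_n$, and the eigenspaces may have dimension proportional to $n$. Spiked populations show that the constant is best possible.

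## 1. Introduction.

This paper strengthens the exact separation theorem of Bai and Silverstein (1999) for $B_n=(1/N)T_n^{1/2}X_nX_n^*T_n^{1/2}$. Throughout, $T_n$ is a nonrandom $n\times n$ nonnegative definite matrix, $T_n^{1/2}$ is a Hermitian square root of it, and the following two conditions are in force.

(a) $X_n$ is the upper left $n\times N$ corner of an infinite array of i.i.d. complex variables with $\mathsf EX_{11}=0$, $\mathsf E|X_{11}|^2=1$ and $\mathsf E|X_{11}|^4<\infty$.

(b) $c_n=n/N\to c\in(0,\infty)$.

For Hermitian $A$, write $\lambda_1^A\ge\lambda_2^A\ge\cdots$ for its eigenvalues, $F^A$ for their empirical distribution, and $P^A(x)$ for its spectral projection onto $(x,\infty)$. For a distribution $G$, write $S_G$ for its support and $m_G(z)=\int(\lambda-z)^{-1}dG(\lambda)$. Put $H_n=F^{T_n}$ and $\underline B_n=(1/N)X_n^*T_nX_n$. The matrices $B_n$ and $\underline B_n$ have the same nonzero eigenvalues.

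If $H_n$ converges weakly to $H$, then $F^{\underline B_n}$ converges almost surely to a distribution $F^{c,H}$ [Silverstein (1995)]. This limit depends continuously on $(c,H)$, and its Stieltjes transform $m$ satisfies $\psi_{c,H}(-1/m(z))=z$, where
$$\psi_{c,H}(w)=w+cw\int\frac{t}{w-t}\,dH(t).\tag{1.1}$$
The same function describes the gaps of the support.

**Lemma 1.1** [Silverstein and Choi (1995)]. *Let $m=m_{F^{c,H}}$ and $\psi=\psi_{c,H}$. If $x>0$ is outside the support of $F^{c,H}$, then $m(x)\ne0$, and $\omega=-1/m(x)$ satisfies $\omega\notin S_H$, $\psi(\omega)=x$ and $\psi'(\omega)>0$. Conversely, if $0\neq\omega\notin S_H$ and $\psi'(\omega)>0$, then $\psi(\omega)$ is outside that support and $m(\psi(\omega))=-1/\omega$.*

We abbreviate $F_n=F^{c_n,H_n}$, $m_n=m_{F_n}$ and $\psi_n=\psi_{c_n,H_n}$. The result to be improved is the following.

**Theorem 1.1** [Bai and Silverstein (1998, 1999)]. *In addition to* (a) *and* (b), *assume:*

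(c) *$H_n$ converges weakly to a distribution $H$.*

(d) *$\sup_n\|T_n\|<\infty$.*

(e) *$[a,b]\subset(0,\infty)$ is inside an open interval which misses $S_{F_n}$ for all large $n$.*

*Let $m=m_{F^{c,H}}$ and suppose $m(b)<0$. Then, with probability 1, for all large $n$, $B_n$ has no eigenvalue in $[a,b]$, and $P^{B_n}(b)$ and $P^{T_n}(-1/m(b))$ have the same rank.*

The condition $m(b)<0$ excludes only the gap next to the origin when $c[1-H(0)]>1$. Separation fails there, and we have nothing to add to what Bai and Silverstein prove about that gap.

Equal rank says nothing about the relative position of two subspaces. In the array processing problem that motivated Theorem 1.1, the rank is the number of sources, while the sources are located by means of the subspace. One wants to know that no signal direction is nearly orthogonal to the estimated signal space. This asks for a bound below 1 on the operator norm of the difference of the two projections, which is the sine of their largest principal angle.

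Earlier work on these projections is of three kinds. Perturbation bounds [Davis and Kahan (1970), Koltchinskii and Lounici (2016), Jirak and Wahl (2020)] are informative when the noise is small compared with an absolute or relative gap. Allez and Bouchaud (2012) study principal angles in such a regime.

For a fixed number of spikes the limiting angles are known [Paul (2007), Benaych-Georges and Nadakuditi (2011), Bloemendal, Knowles, Yau and Yin (2016)]. Huang (2018) and Shmalo (2026) treat related models in which the number of spikes grows sublinearly.

For general populations, Mestre (2008) and Ledoit and Péché (2011) find overlaps in a fixed direction or on average. The anisotropic local laws of Knowles and Yin (2017), Fan, Ma, Paquette and Wang (2026) and Ma and Misiakiewicz (2026) give fine estimates for eigenvalues and for fixed directions. Such estimates do not control the worst direction in a subspace of dimension proportional to $n$, since that direction depends on the data.

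For a distribution $G$ on $[0,\infty)$ and $0<x\notin S_G$, define
$$\gamma_G(x)=-\frac{m_G(x)}{x\,m_G'(x)}.$$
In the notation of Lemma 1.1,
$$\psi'(\omega)=\frac{m(x)^2}{m'(x)},\qquad \gamma_{F^{c,H}}(x)=\frac{\omega\psi'(\omega)}{\psi(\omega)}.\tag{1.2}$$
For $0<\varepsilon<1$, let
$$\mathcal G_\varepsilon(G)=\{x>0:\ \operatorname{dist}(x,S_G)\ge\varepsilon x,\ \ xm_G(x)\le-\varepsilon\}.$$
On this set $x^2m_G'(x)\le\varepsilon^{-2}$, so $\gamma_G(x)\ge\varepsilon^3$. Our main result is as follows.

**Theorem 1.2.** *Assume only* (a) *and* (b). *Let either $G_n=F_n$ for all $n$, or $G_n=F^{\underline B_n}$ for all $n$. Fix $\varepsilon\in(0,1)$ and $\eta>0$. With probability 1, for all large $n$, the following hold for every $x\in\mathcal G_\varepsilon(G_n)$, with $\omega=-1/m_{G_n}(x)$.*

(i) *No eigenvalue of $B_n$ is within $\varepsilon x/3$ of $x$, and no eigenvalue of $T_n$ is within $\varepsilon x/3$ of $\omega$.*

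(ii) *We have*
$$\|P^{B_n}(x)-P^{T_n}(\omega)\|^2\le1-\gamma_{G_n}(x)+\eta.\tag{1.3}$$

(iii) *$P^{B_n}(x)$ and $P^{T_n}(\omega)$ have the same rank.*

By (1.3), every unit vector in either subspace keeps squared length at least $\gamma_{G_n}(x)-\eta$ when projected on the other.

To recover Theorem 1.1, assume (c), (e) and $m(b)<0$. Then $m_n\to m$ and $m_n'\to m'$ uniformly on $[a,b]$, so $[a,b]\subset\mathcal G_\varepsilon(F_n)$ for some $\varepsilon$ and all large $n$. Parts (i) and (iii) give the conclusion of Theorem 1.1 without (d), and part (ii) adds that
$$\limsup_{n\to\infty}\|P^{B_n}(b)-P^{T_n}(-1/m(b))\|^2\le1-\max_{a\le x\le b}\frac{|m(x)|}{xm'(x)}<1\quad\text{a.s.}\tag{1.4}$$

As an example, let $c=0.3$, let a third of the eigenvalues of $T_n$ equal $2$, and let the rest equal $1/2$. Then $\psi(1)=1$ and $\psi'(1)=0.4$, so all squared cosines are at least $0.4-o(1)$. Here the limiting spectrum extends beyond $3.5$. Thus $\|B_n-T_n\|$ eventually exceeds the whole population gap, and the Davis–Kahan bound gives nothing.

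The choice $G_n=F^{\underline B_n}$ makes both the hypothesis and the bound observable. In that case
$$\gamma_{G_n}(x)=\frac{\sum_{j\le N}(x-\lambda_j^{\underline B_n})^{-1}}{x\sum_{j\le N}(x-\lambda_j^{\underline B_n})^{-2}},$$
and $x$ may be selected after inspecting the sample eigenvalues.

We do not claim that (1.4) is an equality for every population. It is approached, however, when $o(n)$ eigenvalues lie above the gap. The limit in the next statement is the familiar overlap formula for a spike, which goes back to Paul (2007).

**Theorem 1.3.** *Assume* (a)–(c) *and put $\psi=\psi_{c,H}$. Suppose $1\le k_n=o(n)$, $\lambda_{k_n}^{T_n}\to t<\infty$, $\limsup\lambda^{T_n}_{k_n+1}<t$ and $\psi'(t)>0$. Let $\widehat P_n$ and $P_n$ project on the leading $k_n$ eigenvectors of $B_n$ and $T_n$. Then*
$$\|\widehat P_n-P_n\|^2\to1-\frac{t\psi'(t)}{\psi(t)}\quad\text{a.s.}$$

Take any $c$, any compactly supported $H$ and any $[a,b]$ to the right of the support of $F^{c,H}$. Placing one eigenvalue of $T_n$ just above $-1/m(b)$ shows that the right side of (1.4) cannot be lowered. In this sense a single spike is the worst case.

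Section 2 introduces an operator model for $B_n$, in which (1.3) holds with $\eta=0$. To prove this, we realize each vector of the upper spectral subspace through the initial value of a decaying solution of a differential equation. We then find a quadratic form which decreases along that solution. The coefficients of the form are built in Section 3 and used in Section 4. Sections 5–7 return to random matrices.

Several ingredients are borrowed. The model is that of Bandeira, Boedihardjo and van Handel (2023), and its factorization by creation operators is of the kind used by Lehner (1999). The half-line problem is patterned on half-range completeness in transport theory [Case and Zweifel (1967)]. The scalar factorization in Section 3 is analogous to the $H$-function of Chandrasekhar (1950), and the flow there is an isospectral flow of the type in Ablowitz, Kaup, Newell and Segur (1974) and Moser (1975). Section 5 uses the linearization method of Haagerup and Thorbjørnsen (2005) and Anderson (2013).

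We take $T_n^{1/2}\ge0$ from now on. Any other Hermitian root conjugates $B_n$ by a unitary matrix commuting with $T_n$, which affects none of the statements.

## 2. An operator model.

Let $\Sigma$ be the covariance matrix of $(\operatorname{Re}X_{11},\operatorname{Im}X_{11})$ and put $(a_1,a_2)=(1,\mathrm i)\Sigma^{1/2}$, so that $|a_1|^2+|a_2|^2=1$. Let $\mathcal F$ be the full Fock space with vacuum $\Omega$ and creation operators $l_{ijk}$, where $i\le n$, $j\le N$, $k\le2$. These are isometries whose ranges are orthogonal to each other and to $\Omega$. The operators $l_{ijk}+l_{ijk}^*$ form a free semicircular family.

Set $\mathcal H_1=\mathbb C^n\otimes\mathcal F$, $\mathcal H_2=\mathbb C^N\otimes\mathcal F$ and
$$L=\frac1{\sqrt N}\sum_{i,j,k}a_k\,e_ie_j^*\otimes l_{ijk},\qquad V=\frac1{\sqrt N}\sum_{i,j,k}\bar a_k\,e_je_i^*\otimes l_{ijk}.$$
The model for $W_n=X_n/\sqrt N$ is $\mathbf W_n=L+V^*:\mathcal H_2\to\mathcal H_1$. We identify a nonrandom matrix $D$ with $D\otimes I$. For $D$ of size $n\times n$,
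$$V^*V=I,\qquad L^*DL=(N^{-1}\operatorname{tr}D)\,I.\tag{2.1}$$

Until the end of Section 4, $n$ is fixed and $T=T_n$. Let $\mathcal T$ be the set of positive eigenvalues of $T$, let $E_t$ be the eigenprojections, and put $\mathcal T_0=\mathcal T\cup\{0\}$. The lemmas of these sections use only the relations
$$V^*V=I,\qquad L^*E_tL=\tau_tI,\quad\tau_t>0\qquad(t\in\mathcal T).\tag{2.2}$$
Sums and products without a stated range run over $\mathcal T$. Define $\rho_t=t^2\tau_t$ and
$$\psi(w)=w+\sum\tau_tt+\sum\frac{\rho_t}{w-t}.$$
Under (2.1) this is $\psi_n$.

Put $Y=T^{1/2}(L+V^*)$, $\mathbf B=YY^*$ and $\underline{\mathbf B}=Y^*Y$. On $\mathcal H_2$ define
$$\Pi_t=VE_tV^*,\quad \ell_t=tVE_tL\quad(t\in\mathcal T),\qquad \Pi_0=I-\sum\Pi_t,\quad\ell_0=0,\quad\ell=\sum\ell_t.$$
The $\Pi_t$ are mutually orthogonal projections, $\Pi_t\ell_t=\ell_t$, and $\ell_t^*\ell_t=\rho_tI$. With $A_w=\sum_{t\in\mathcal T_0}(t-w)\Pi_t$, expansion of $Y^*Y$ gives, for $w\notin\mathcal T_0$,
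$$\underline{\mathbf B}-\psi(w)=A_w+\ell+\ell^*+\sum\frac{\rho_t}{t-w}=(I+\ell^*A_w^{-1})A_w(I+A_w^{-1}\ell).\tag{2.3}$$

**Lemma 2.1.** (i) *If $\omega\in\mathbb R\setminus\mathcal T_0$ and $\psi'(\omega)>0$, then $\underline{\mathbf B}-\psi(\omega)$ is invertible. It is negative definite if also $\omega>\max\mathcal T_0$.*

(ii) *If $k$ is a unit vector in the range of $\Pi_t$, $t\in\mathcal T_0$, and $\ell^*k=0$, then $\langle(\underline{\mathbf B}-\psi(w))^{-1}k,k\rangle=1/(t-w)$ for large $|w|$.*

**Proof.** We have $\|A_w^{-1}\ell\|^2=\|\ell^*A_w^{-1}\|^2=\sum\rho_t|t-w|^{-2}$. This equals $1-\psi'(\omega)<1$ at $w=\omega$, and it tends to $0$ as $|w|\to\infty$. In both cases the outer factors of (2.3) are invertible. For real $w$ they are adjoint to each other, which gives (i). In (ii), both $I+\ell^*A_w^{-1}$ and $(I+A_w^{-1}\ell)^*$ fix $k$. □

In the Fock model $V^*(e_j\otimes\Omega)=0$, so (ii) applies to $e_j\otimes\Omega$ with $t=0$. Taking $w=-1/m_n(z)$ shows that
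$$\text{the spectral measure of }\underline{\mathbf B}\text{ at }e_j\otimes\Omega\text{ is }F_n.\tag{2.4}$$
Together with (i) and Lemma 1.1, this shows that the spectra of $\mathbf B$ and $\underline{\mathbf B}$ coincide with $S_{F_n}$ on $(0,\infty)$.

The next two sections prove the following inequality.

**Lemma 2.2.** *Assume* (2.2). *If $0<\omega\notin\mathcal T$ and $\psi'(\omega)>0$, then $\psi(\omega)>0$ and*
$$\|P^{\mathbf B}(\psi(\omega))-P^T(\omega)\|^2\le1-\frac{\omega\psi'(\omega)}{\psi(\omega)}.$$

Dividing $T$ by $\omega$, we may assume $\omega=1$. Put
$$\xi_t=t-1,\qquad\kappa=\sum\frac{\rho_t}{\xi_t^2}=1-\psi'(1)<1,\qquad\nu=\sum\frac{\tau_tt}{\xi_t^2}.$$
Then
$$\zeta:=\psi(1)=1-\sum\frac{\tau_tt}{\xi_t}=1-\kappa+\nu>0,\tag{2.5}$$
and the bound to be proved is $\nu/\zeta$. We also record that
$$\psi(w)-\zeta=(w-1)\Lambda(w),\qquad\Lambda(w)=1+\sum\frac{\rho_t}{\xi_t(w-t)}.\tag{2.6}$$

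## 3. Construction of weights.

This section involves only scalars and finite matrices. Let $\mathcal T_+=\mathcal T\cap(1,\infty)$ and $\mathcal T_-=\mathcal T\cap(0,1)$ have $d_+$ and $d_-$ elements, and put $d=d_++d_-$. We assume that both sets are nonempty. Fix
$$0<\theta<(1-\kappa)/\nu,$$
and let $j_t=1$ for $t>1$ and $j_t=-\theta$ for $t<1$. A dot denotes differentiation in a variable $s\ge0$.

**Lemma 3.1.** *Let $\varepsilon_0>0$. There exist a number $y$, positive continuous functions $\alpha,\beta$, and $C^1$ functions $r_t$ $(t\in\mathcal T_0)$ and $q_t$ $(t\in\mathcal T)$ on $[0,\infty)$ with the following properties. The functions $r_t$ and $q_t$ have the sign of $\xi_t$. The functions $1/\alpha$, $1/r_t$ and $q_t$ are bounded, and $\alpha,\beta\le\varepsilon_0$ for large $s$. For all $s$,*
$$\dot r_t\ge-\xi_tr_t+\alpha+\beta r_t^2,\qquad-\dot q_t\ge-\xi_tq_t+\beta+\alpha q_t^2,\tag{3.1}$$
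$$\sum\frac{\rho_tr_t}{\xi_t}<\alpha,\qquad\sum\frac{\rho_tq_t}{\xi_t}<\beta.\tag{3.2}$$
*At $s=0$,*
$$\frac1{r_t}\le j_tt-y,\qquad q_t<j_tt-y,\qquad\sum\rho_t\Big(\frac{j_t^2}{j_tt-y-q_t}-\frac{j_t}t\Big)\le y.\tag{3.3}$$

We first find the initial values, as values of two rational functions.

**Lemma 3.2.** *There exist $y>0$, nonzero vectors $b_\pm\in\mathbb R^{d_\pm}$ and real symmetric matrices $\Gamma_+>I$, $\Gamma_-<I$ such that*
$$r(w)=b_+^\top(w-\Gamma_+)^{-1}b_+,\qquad q(w)=b_-^\top(w-\Gamma_-)^{-1}b_-\tag{3.4}$$
*satisfy*
$$\det(w-\Gamma_+)\det(w-\Gamma_-)\,(1-r(w)q(w))=\Lambda(w)\prod(w-t).\tag{3.5}$$
*No $t\in\mathcal T$ is an eigenvalue of $\Gamma_\pm$, and*
$$\xi_tr(t)>0,\qquad\xi_tq(t)>0,\qquad r(t)q(t)<1\qquad(t\in\mathcal T).\tag{3.6}$$
*The numbers $r_t=r(t)$, $q_t=q(t)$ satisfy* (3.3), *with strict inequalities except that $1/r(t)=t-y$ for $t\in\mathcal T_+$.*

**Proof.** Let
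$$\Phi(w)=1+\frac{w+\theta}\zeta\sum\frac{\tau_tt}{\xi_t(w-t)}.$$
From (2.5) and (2.6),
$$\Phi(-\theta)=1,\quad\Phi(1)=\frac{1-\kappa-\theta\nu}\zeta>0,\quad\Phi(\infty)=\frac1\zeta,\quad w\Phi(w)+\theta=\frac{(w+\theta)\Lambda(w)}\zeta.\tag{3.7}$$
The residue of $\Phi$ at $t$ has the sign of $\xi_t$. Hence $\Phi\to-\infty$ as $w\to t$ from the side facing $1$, and $\Phi\to+\infty$ from the other side. So $\Phi$ has a zero $z_t$ strictly between $t$ and the next point of $\mathcal T\cup\{1\}$ in the direction of $1$. This accounts for all $d$ zeros. Therefore $\Phi=\phi_+\phi_-$, where
$$\phi_\pm(w)=\prod_{t\in\mathcal T_\pm}\frac{(w-z_t)(\theta+t)}{(w-t)(\theta+z_t)}.$$
Inspection of each factor gives $\phi_\pm(-\theta)=1$ and
$$0<\phi_+<1\ \text{ on }(-\theta,1],\qquad0<\phi_-<1\ \text{ on }[1,\infty].\tag{3.8}$$

Define $U_\pm$ by the first equalities below. The second ones are their partial fraction expansions.
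$$U_+(w)=\frac{\phi_+(w)-1}{w+\theta}=\sum_{t\in\mathcal T_+}\frac{\tau_tt}{\zeta\xi_t\phi_-(t)}\,\frac1{w-t},$$
$$U_-(w)=-\frac{\theta+w\phi_-(w)}{\theta(w+\theta)}=-\frac{\phi_-(\infty)}\theta+\sum_{t\in\mathcal T_-}\frac{\rho_t}{\theta\zeta|\xi_t|\phi_+(t)}\,\frac1{w-t}.$$
All the residues are positive. Now set
$$y=\theta\Big(\frac1{\phi_-(\infty)}-1\Big)>0,\qquad\frac1{r(w)}=w-y+\frac1{U_+(w)},\qquad q(w)=-\theta-y-\frac1{U_-(w)}.$$
The real rational functions $r$ and $q$ have degrees $d_+$ and $d_-$, vanish at infinity, and map the upper half-plane into the lower one. Their poles are therefore real and simple, with positive residues. This gives (3.4) with diagonal $\Gamma_\pm$.

The function $1/r$ is finite and increasing on $(-\infty,1]$. By (3.8),
$$\frac1{r(w)}=-\theta-y+\frac{(w+\theta)\phi_+(w)}{\phi_+(w)-1}<-\theta-y\qquad(0\le w\le1).\tag{3.9}$$
Thus $\Gamma_+>I$. Since $U_-<0$ on $[1,\infty)$, we also have $\Gamma_-<I$.

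Next, $(1+(w+\theta)U_+)(1+(w+\theta)U_-)=-w\Phi/\theta$. With (3.7) this gives
$$\frac1r-q=w+\theta+\frac1{U_+}+\frac1{U_-}=-\frac\Lambda{\theta\zeta\,U_+U_-}.$$
The polynomial $(U_+/r)\prod_{\mathcal T_+}(w-t)$ has degree $d_+$ and vanishes at the poles of $r$, so it is a constant multiple of $\det(w-\Gamma_+)$. In the same way, $U_-\prod_{\mathcal T_-}(w-t)$ is a constant multiple of $\det(w-\Gamma_-)$. Hence (3.5) holds up to a constant factor. Letting $w\to\infty$ shows that the factor is $1$.

For $t\in\mathcal T_-$ we have $q(t)=-\theta-y$, so (3.9) yields
$$1/r(t)<q(t)<j_tt-y<0.$$
It also yields $1/r(0)<-y$. For $t\in\mathcal T_+$ we have $q(t)>0$, $1/r(t)=t-y$ and
$$t-y-q(t)=\frac{t(t+\theta)\phi_-(t)}{\theta+t\phi_-(t)}>0.$$
So no $t\in\mathcal T$ is a pole of $r$ or $q$, and (3.6) and the first two parts of (3.3) hold.

With these values, the sum in (3.3) equals
$$\theta\sum_{t\in\mathcal T_-}\frac{\tau_tt}{|\xi_t|}+\theta\sum_{t\in\mathcal T_+}\frac{\tau_tt}{t+\theta}\Big(\frac1{\phi_-(t)}-1\Big).$$
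On the other hand, (3.7) and the expansion of $U_+$ give
$$\frac1{\phi_-(\infty)}=\zeta\phi_+(\infty)=\zeta+\sum_{t\in\mathcal T_+}\frac{\tau_tt}{\xi_t\phi_-(t)}.$$
Hence, by (2.5),
$$y=\theta\sum_{t\in\mathcal T_-}\frac{\tau_tt}{|\xi_t|}+\theta\sum_{t\in\mathcal T_+}\frac{\tau_tt}{t-1}\Big(\frac1{\phi_-(t)}-1\Big).$$
Since $t+\theta>t-1$, the last inequality of (3.3) holds strictly. □

**Proof of Lemma 3.1.** Starting from the data of Lemma 3.2, solve
$$\dot b_+=-\tfrac12(\Gamma_+-I)b_+,\quad\dot\Gamma_+=\beta_0b_+b_+^\top,\qquad\dot b_-=\tfrac12(\Gamma_--I)b_-,\quad\dot\Gamma_-=-\alpha_0b_-b_-^\top,$$
where $\alpha_0=|b_+|^2$ and $\beta_0=|b_-|^2$. The matrix $\Gamma_+$ increases and $\Gamma_-$ decreases. Hence $b_\pm$ decay exponentially, $\Gamma_\pm$ stay bounded, and the solution exists for all $s\ge0$. The vectors $b_\pm$ solve linear equations and so never vanish.

Define $r,q$ at time $s$ by (3.4). Differentiation gives
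$$\dot r=-(w-1)r+\alpha_0+\beta_0r^2,\qquad-\dot q=-(w-1)q+\beta_0+\alpha_0q^2.\tag{3.10}$$
For large $|w|$, the three factors on the left of (3.5) have logarithmic derivatives $-\beta_0r$, $\alpha_0q$ and $\beta_0r-\alpha_0q$. These add to zero, so (3.5) holds for all $s$.

Let $[0,s_*)$ be the maximal interval on which no $t\in\mathcal T$ is an eigenvalue of $\Gamma_\pm$. We check that (3.6) persists there.

- The function $1-r(t)q(t)$ solves a homogeneous linear equation, so it stays positive.
- For $t\in\mathcal T_+$, we have $q(t)>0$ because $\Gamma_-<I$, and $r(t)>0$ because $\dot r(t)\ge-\xi_tr(t)$.
- For $t\in\mathcal T_-$, we have $r(t)<0$ because $\Gamma_+>I$, and $q(t)<0$ because $\dot q(t)\le\xi_tq(t)$.

By (3.5), $\Lambda r/(1-rq)$ is a polynomial of degree $d-1$ with leading coefficient $\alpha_0$, divided by $\prod(w-t)$. Summing its residues, and doing the same with $q$ in the numerator, we obtain
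$$\alpha_0=\sum\frac{\rho_t\,r(t)}{\xi_t(1-r(t)q(t))},\qquad\beta_0=\sum\frac{\rho_t\,q(t)}{\xi_t(1-r(t)q(t))}.$$
In view of (3.6),
$$\alpha_1:=\sum\frac{\rho_tr(t)}{\xi_t}<\alpha_0,\qquad\beta_1:=\sum\frac{\rho_tq(t)}{\xi_t}<\beta_0,\tag{3.11}$$
and all terms of these sums are positive. Hence $r(t)$ and $q(t)$ are bounded on $[0,s_*)$. The determinants $\det(t-\Gamma_\pm)$ then have bounded logarithmic derivatives and cannot reach zero in finite time. Thus $s_*=\infty$.

By (3.11), $r(t)$ and $q(t)$ tend to $0$ as $s\to\infty$. Also $-\alpha_0\le r(0)<0$, since $\Gamma_+>I$.

It remains to move the weights away from zero. Fix $\kappa<\kappa_1<1$. For small $\delta>0$ put
$$r_t=r(t)+\frac\delta{\xi_t},\quad q_t=q(t)+\frac\delta{\xi_t},\quad\alpha=\alpha_1+\kappa_1\delta,\quad\beta=\beta_1+\kappa_1\delta.$$
The sign and boundedness conditions and (3.2) hold. If $\delta<\varepsilon_0$, then $\alpha,\beta\le\varepsilon_0$ for large $s$. The strict inequalities in (3.3) survive for small $\delta$. The remaining ones survive because $1/r_t<1/r(t)$ on $\mathcal T_+$.

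Finally, (3.10) and (3.11) give
$$\dot r_t+\xi_tr_t-\alpha-\beta r_t^2\ge(\alpha_0-\alpha_1)+\delta\Big[1-\kappa_1-\beta_1\Big(\frac{2r(t)}{\xi_t}+\frac\delta{\xi_t^2}\Big)-\kappa_1r_t^2\Big].$$
There is an $s_1$ such that the bracket is positive for all $s\ge s_1$ and all small $\delta$. On $[0,s_1]$ the bracket is bounded and $\alpha_0-\alpha_1$ has a positive minimum. So the first part of (3.1) holds for small $\delta$. The second follows in the same way, with $(\dot r,r,\alpha,\beta)$ replaced by $(-\dot q,q,\beta,\alpha)$. □

## 4. Angle between spectral subspaces.

We keep the assumptions of Section 3 and use the weights of Lemma 3.1. Write
$$P=P^T(1),\quad J=P-\theta(I-P),\quad A=A_1,\quad\mu=\sum\rho_t/\xi_t.$$
By (2.3) and Lemma 2.1, the operator
$$Q:=\underline{\mathbf B}-\zeta=A+\ell+\ell^*+\mu$$
is invertible. The first lemma is an energy inequality.

**Lemma 4.1.** *Let $f,g_t,h_t$ $(t\in\mathcal T)$ be $C^1$ functions from $[0,\infty)$ to $\mathcal H_2$ which decay exponentially together with their derivatives. Suppose*
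$$\dot g_t=-\xi_tg_t-f+\alpha h_t,\qquad\dot h_t=\xi_th_t-\beta g_t,\tag{4.1}$$
$$h_t(0)=(j_tt-y)g_t(0)+j_tf(0).\tag{4.2}$$
*Put $p=\ell^*f-\sum\rho_tg_t$ and $\Delta=\dot f+(Q-\mu)f-\sum\rho_tg_t$. Then*
$$\langle JYf(0),Yf(0)\rangle\ge\int_0^\infty\Big[\Big(\beta-\sum\frac{\rho_tq_t}{\xi_t}\Big)\|f\|^2+\frac{\|p\|^2-\|p-\Delta\|^2}\alpha\Big]ds.\tag{4.3}$$

**Proof.** Set
$$g=\sum\ell_tg_t,\qquad h=\sum\ell_th_t,\qquad u=f-g,\qquad\chi=\dot u+Au,$$
and write $u_t=\Pi_tu$, $\chi_t=\Pi_t\chi$. Then $p=\ell^*u$, $\|g\|^2=\sum\rho_t\|g_t\|^2$ and $\|h\|^2=\sum\rho_t\|h_t\|^2$. From (4.1),
$$\chi+\alpha h=\Delta-p,\qquad\dot h=Ah-\beta g.\tag{4.4}$$
Consider
$$\mathcal E=\sum_{t\in\mathcal T_0}\frac{\|u_t\|^2}{r_t}+\sum\rho_tq_t\|g_t\|^2+2\operatorname{Re}\langle u,h\rangle,$$
which tends to $0$ as $s\to\infty$.

We differentiate each term. Using (3.1) and $2r_t^{-1}\operatorname{Re}\langle u_t,\chi_t\rangle\le\alpha r_t^{-2}\|u_t\|^2+\alpha^{-1}\|\chi_t\|^2$, we get
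$$\frac d{ds}\frac{\|u_t\|^2}{r_t}\le\frac{\|\chi_t\|^2}\alpha-\beta\|u_t\|^2-\frac{\xi_t}{r_t}\|u_t\|^2.\tag{4.5}$$
For the second term, combine (3.1) with
$$2\alpha q_t\operatorname{Re}\langle g_t,h_t\rangle\le\alpha q_t^2\|g_t\|^2+\alpha\|h_t\|^2,\qquad-2q_t\operatorname{Re}\langle g_t,f\rangle\le\xi_tq_t\|g_t\|^2+\frac{q_t}{\xi_t}\|f\|^2.$$
This gives
$$\frac d{ds}\,q_t\|g_t\|^2\le\alpha\|h_t\|^2-\beta\|g_t\|^2+\frac{q_t}{\xi_t}\|f\|^2.$$
By (4.4), the derivative of $\langle u,h\rangle$ is $\langle\chi,h\rangle-\beta\langle u,g\rangle$. By Cauchy–Schwarz and (3.2),
$$\|p\|^2\le\Big(\sum\sqrt{\rho_t}\,\|u_t\|\Big)^2\le\alpha\sum\frac{\xi_t}{r_t}\|u_t\|^2.$$
Adding these estimates, we find
$$\dot{\mathcal E}\le\frac{\|\chi+\alpha h\|^2-\|p\|^2}\alpha-\beta\|u+g\|^2+\sum\frac{\rho_tq_t}{\xi_t}\|f\|^2.$$
By (4.4), $\mathcal E(0)$ is therefore at least the right side of (4.3).

Now let $s=0$. Since $V$ is an isometry, $\|E_tYf\|^2=t\|u_t+\ell_t(g_t+f/t)\|^2$. Hence
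$$\langle JYf,Yf\rangle=\sum j_tt\,\|u_t+\ell_t(g_t+f/t)\|^2+y\Big(\|f\|^2-\sum_{t\in\mathcal T_0}\|u_t+\ell_tg_t\|^2\Big),$$
because the expression multiplying $y$ is zero. Expand the squares. By (4.2), the terms linear in $u$ add up to $2\operatorname{Re}\langle u,h\rangle$. So
$$\begin{aligned}\langle JYf,Yf\rangle-\mathcal E(0)={}&\sum_{t\in\mathcal T_0}\Big(j_tt-y-\frac1{r_t}\Big)\|u_t\|^2+y\|f\|^2\\&+\sum\rho_t\Big[(j_tt-y-q_t)\|g_t\|^2+2j_t\operatorname{Re}\langle g_t,f\rangle+\frac{j_t}t\|f\|^2\Big].\end{aligned}$$
Minimizing each bracket over $g_t$ and applying (3.3) shows that this is nonnegative. □

We next produce functions for which $\Delta=0$. Let $S_+$ be the positive part of the spectrum of $Q$, a compact subset of $(0,\infty)$. For $\lambda>0$, consider (4.1) for real scalar functions, together with
$$\dot f=(\mu-\lambda)f+\sum\rho_tg_t.\tag{4.6}$$

**Lemma 4.2.** *If $\varepsilon_0$ is small enough, there is an $\varepsilon_1>0$ with the following property. For each $\lambda\in S_+$, equations* (4.1), (4.2) *and* (4.6) *have a scalar solution $\mathbf y_\lambda=(f,(g_t),(h_t))$ with $f(0)=1$. It has finite norm $\sup_se^{\varepsilon_1s}|\mathbf y_\lambda(s)|$ and depends continuously on $\lambda$ in this norm.*

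**Proof.** Write the system as $\dot{\mathbf y}=(\mathcal A_\lambda+\mathcal B(s))\mathbf y$, where $\mathcal B$ collects the terms containing $\alpha$ and $\beta$. The eigenvalues of $\mathcal A_\lambda$ are the $\xi_t$, $t\in\mathcal T$, and the numbers $1-w$, where $w$ runs over the $d+1$ roots of
$$(\psi(w)-\zeta-\lambda)\prod(w-t).$$
For $\lambda>0$ no root has $\operatorname{Re}w=1$. Indeed, $w=1$ is not a root, and at the other points of that line
$$\operatorname{Im}\psi(w)=\operatorname{Im}w\,\Big(1-\sum\rho_t|w-t|^{-2}\Big)\ne0.$$

At $\lambda=0$ the roots are $1$ and the zeros of $\Lambda$. Since $\Lambda(1)>0$, the sign argument used for $\Phi$ puts $d_+$ of these zeros to the right of $1$ and $d_-$ to the left. The root $1$ moves to the right as $\lambda$ increases, because $\psi'(1)>0$. Thus, for every $\lambda>0$, $\mathcal A_\lambda$ has no eigenvalue on the imaginary axis and exactly $(d_++1)+d_-=d+1$ in the left half-plane.

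Let $\mathcal P_\lambda$ be the spectral projection for these $d+1$ eigenvalues. It is continuous in $\lambda$. By compactness there are $K,\varepsilon_1>0$, not depending on the weights, such that
$$\|e^{s\mathcal A_\lambda}\mathcal P_\lambda\|+\|e^{-s\mathcal A_\lambda}(I-\mathcal P_\lambda)\|\le Ke^{-2\varepsilon_1s}\qquad(s\ge0,\ \lambda\in S_+).$$
Take $\varepsilon_0\le\varepsilon_1/(4K)$, and choose $s_0$ with $\|\mathcal B\|\le\varepsilon_0$ on $[s_0,\infty)$. For $\mathbf a$ in the range of $\mathcal P_\lambda$, consider
$$\mathbf y(s)=e^{(s-s_0)\mathcal A_\lambda}\mathbf a+\int_{s_0}^se^{(s-v)\mathcal A_\lambda}\mathcal P_\lambda\mathcal B(v)\mathbf y(v)\,dv-\int_s^\infty e^{(s-v)\mathcal A_\lambda}(I-\mathcal P_\lambda)\mathcal B(v)\mathbf y(v)\,dv.$$
The right side is a contraction in the weighted norm, with constant at most $1/3$. Its fixed points, continued back to $s=0$, form a $(d+1)$-dimensional space of solutions. Locally in $\lambda$, this space has a basis that is continuous in that norm.

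Conditions (4.2) and $f(0)=1$ are $d+1$ linear equations on this space. It therefore suffices to show that a solution in the space satisfying (4.2) and $f(0)=0$ vanishes.

Take such a solution. Since $\lambda\in S_+$, there are unit vectors $k_i$ with $(Q-\lambda)k_i\to0$. Apply Lemma 4.1 to $fk_i$, $g_tk_i$, $h_tk_i$. The left side of (4.3) is zero, and $\Delta=f\,(Q-\lambda)k_i$. Letting $i\to\infty$ and using (3.2), we get $f\equiv0$.

The computation (4.5), with $g_t$ and $\alpha h_t$ in place of $u_t$ and $\chi_t$, now gives
$$\frac d{ds}\Big(\frac{g_t^2}{r_t}-g_th_t\Big)\le-\frac{\xi_t}{r_t}g_t^2.$$
The quantity in parentheses is nonpositive at $0$, by (4.2) and (3.3), and it tends to $0$ at infinity. Hence $g_t\equiv0$, and then $h_t\equiv0$ by (4.1). □

**Proof of Lemma 2.2.** Let $\mathbf P=P^{\mathbf B}(\zeta)$. We first show that
$$\|(I-P)\mathbf P\|^2\le\nu/\zeta.\tag{4.7}$$
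If $\mathcal T_+$ is empty, then $\mathbf P=0$ by Lemma 2.1(i). If $\mathcal T_-$ is empty, then $(I-P)Y=0$. In both cases (4.7) is clear, so assume neither set is empty.

Since $\zeta>0$, every $v$ in the range of $\mathbf P$ equals $Yk$ for some $k$ in the spectral subspace of $Q$ belonging to $S_+$. Substitute $Q$ for $\lambda$ in the solution of Lemma 4.2, and apply the resulting operators to $k$. This produces functions as in Lemma 4.1, with $f(0)=k$ and $\Delta=0$. Hence $\langle Jv,v\rangle\ge0$, that is,
$$\|(I-P)v\|^2\le\|v\|^2/(1+\theta).$$
Letting $\theta\uparrow(1-\kappa)/\nu$ gives (4.7).

Now replace $L$ by $\sqrt\sigma L$, $0\le\sigma\le1$. This multiplies $\tau_t$, $\kappa$ and $\nu$ by $\sigma$, and does not increase $\nu/\zeta$. By Lemma 2.1(i), the point $1-\sigma\kappa+\sigma\nu$ stays outside the spectrum of the resulting operator. The corresponding projection $\mathbf P_\sigma$ is therefore norm continuous, and $\mathbf P_0=P$.

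For orthogonal projections with $\|(I-P)\mathbf P_\sigma\|<1$, the norm $\|\mathbf P_\sigma-P\|$ equals either $\|(I-P)\mathbf P_\sigma\|$ or $1$ [Kato (1976), Theorem I.6.34]. By (4.7), the continuous function $\|\mathbf P_\sigma-P\|^2$ takes values in $[0,\nu/\zeta]\cup\{1\}$. It starts at $0$, and $\nu/\zeta<1$. So it is at most $\nu/\zeta$ at $\sigma=1$. □

## 5. Convergence of norms.

The comparison of $W_n$ with $\mathbf W_n$ rests on two known results.

**Lemma 5.1** [Yin, Bai and Krishnaiah (1988)]. *Under* (a) *and* (b), *$\|W_n\|\to1+\sqrt c$ almost surely.*

**Lemma 5.2** [Brailovskaya and van Handel (2024), Bandeira, Cipolloni, Schröder and van Handel (2024)]. *Let $Z=Z_0+\sum_iZ_i$ be a finite sum of Hermitian $M\times M$ matrices, $M\ge2$. Suppose $Z_0$ is nonrandom and the $Z_i$ are independent and centered, with $\|Z_i\|\le R$. Let $\sigma^2=\|\mathsf E(Z-Z_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$.*

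*Write the Gaussian matrix with the mean and covariance of $Z$ as $Z_0+\sum_ig_iA_i$, with independent standard normal $g_i$. Put $Z_{\rm free}=Z_0\otimes I+\sum_iA_i\otimes s_i$, with free standard semicircular $s_i$. There is a universal $K$ such that, for $u\ge\log M$, with probability at least $1-2Me^{-u}$ the Hausdorff distance between the spectra of $Z$ and $Z_{\rm free}$ is at most*
$$K\big((v\sigma)^{1/2}u^{3/4}+R^{1/3}\sigma^{2/3}u^{2/3}+Ru\big).$$

The first of these papers compares $Z$ with the Gaussian matrix, and the second compares the Gaussian matrix with $Z_{\rm free}$. We have bounded their parameter $\sigma_*$ by $(v\sigma)^{1/2}$.

In this section all matrices are regarded as blocks of operators on $\mathbb C^n\oplus\mathbb C^N$. Fix an orthonormal eigenbasis of $T_n$, ordered by decreasing eigenvalue, and let $P_{(k)}$ project on its first $k$ vectors. Let $\mathcal D_n$ consist of the $P_{(k)}$, $0\le k\le n$, the coordinate projections $e_je_j^*$ of $\mathbb C^N$, and the matrices
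$$C_x=T_n^{1/2}(x+T_n)^{-1/2},\qquad D_x=x^{1/2}(x+T_n)^{-1/2}\qquad(x>0).$$
All of these are Hermitian contractions. Since $C_x$ is monotone in $x$, we have $\|C_x-C_{x'}\|\le|\operatorname{tr}C_x-\operatorname{tr}C_{x'}|$, and likewise for $D_x$. So $\mathcal D_n$ has a $(1/n)$-net with $O(n^2)$ elements, whatever $T_n$ is.

**Lemma 5.3.** *With probability 1, for every $k$ and every noncommutative polynomial $p$ in $k+2$ variables,*
$$\sup_{\mathbf D\in\mathcal D_n^k}\Big|\,\|p(W_n,W_n^*,\mathbf D)\|-\|p(\mathbf W_n,\mathbf W_n^*,\mathbf D)\|\,\Big|\to0.$$

**Proof.** The norms of $W_n$ and $\mathbf W_n$ are almost surely bounded. By approximating coefficients, it suffices to treat one $p$ at a time. Since $\|p\|^2=\|p^*p\|$, we may take $p$ self-adjoint.

We may also assume that $X_{11}$ is bounded. To see this, let $X'_{ij}$ be obtained from $X_{ij}$ by truncating at a fixed level, centering and rescaling. Lemma 5.1, applied to the differences, gives
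$$\limsup\|W_n-W_n'\|\le(1+\sqrt c)\,(\mathsf E|X_{11}-X_{11}'|^2)^{1/2}\quad\text{a.s.}$$
The computation behind (2.1) gives $\|\mathbf W_n-\mathbf W_n'\|\le(1+\sqrt{c_n})\,|(a_1,a_2)-(a_1',a_2')|$. Both bounds tend to $0$ as the truncation level grows.

Write $p/2=\mathbf a^*(I-\mathcal N)^{-1}\mathbf b$, with constant vectors $\mathbf a,\mathbf b$ and a strictly upper triangular $\mathcal N$ whose entries are zeros or variables. For this, take one diagonal block for each monomial and place its letters on the superdiagonal. For real $z$ let
$$\mathcal L_z=\begin{pmatrix}z&\mathbf a^*&\mathbf b^*\\\mathbf a&0&I-\mathcal N^*\\\mathbf b&I-\mathcal N&0\end{pmatrix}.$$
The lower right $2\times2$ block has a polynomial inverse, and its Schur complement is $z-p$. Hence, for arguments of bounded norm, there is a constant $K$ with
$$K^{-1}\min\{1,\operatorname{dist}(z,\operatorname{sp}p)\}\le\operatorname{dist}(0,\operatorname{sp}\mathcal L_z)\le\operatorname{dist}(z,\operatorname{sp}p),\tag{5.1}$$
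where $\operatorname{sp}$ denotes the spectrum.

The random part of $\mathcal L_z(W_n,W_n^*,\mathbf D)$ is $\Theta\otimes W_n+\Theta^*\otimes W_n^*$ for a fixed matrix $\Theta$. So Lemma 5.2 applies with $M=O(n)$, $\sigma=O(1)$ and $v,R=O(n^{-1/2})$. The free model is $\mathcal L_z(\mathbf W_n,\mathbf W_n^*,\mathbf D)$.

Take $u=\log^2n$. Use a union bound over all $\mathbf D$ with entries in the net and all $z\in n^{-1}\mathbb Z\cap[-n,n]$. By Borel–Cantelli, the Hausdorff distance between the spectra of the two versions of $\mathcal L_z$ tends to $0$ almost surely, uniformly over these choices. By (5.1), the same is true of the two versions of $p$. Lipschitz continuity of $p$ on bounded sets extends this from the net to $\mathcal D_n^k$. □

Fix a realization for which Lemmas 5.1 and 5.3 hold, and let $n$ run through any subsequence. Call bounded sequences $Z_n$ and $\mathbf Z_n$ *matched* if, for every $\delta>0$, there are a polynomial $p$ and tuples $\mathbf D_n$ from $\mathcal D_n$ such that, for large $n$,
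$$\|Z_n-p(W_n,W_n^*,\mathbf D_n)\|+\|\mathbf Z_n-p(\mathbf W_n,\mathbf W_n^*,\mathbf D_n)\|<\delta.$$
By Lemma 5.3, matched sequences satisfy $\|Z_n\|-\|\mathbf Z_n\|\to0$.

Matching is preserved by sums, products and adjoints. By the Weierstrass theorem, it is also preserved by continuous functions of Hermitian sequences. In particular, if matched Hermitian sequences satisfy $\mathbf Z_n\ge\delta>0$, the function $\max(\delta-\lambda,0)$ shows that $Z_n\ge\delta/2$ for large $n$. The inverses are then matched as well.

## 6. Proof of Theorem 1.2.

Fix a realization as above. It suffices to prove (i) and (ii) for large $n$ along an arbitrary subsequence, with arbitrary $x_n\in\mathcal G_\varepsilon(G_n)$. Part (iii) then follows by taking $\eta<\varepsilon^3$, because projections at distance less than $1$ have equal rank.

Dividing $T_n$ by $x_n$ leaves $\mathcal D_n$ unchanged, so we may assume $x_n=1$. Write $C=C_1$ and $D=D_1$. Let $\mathbf B_n$ and $\underline{\mathbf B}_n$ be the operators of Section 2.

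We begin by limiting the number of large eigenvalues of $T_n$. Put $l=\min\{n,\lceil(1-\varepsilon^4/2)N\rceil\}$. We claim that, for some $K$ and all large $n$,
$$\|T_n(I-P_{(l)})\|\le K.\tag{6.1}$$
Only the case $l<n$ needs proof.

Suppose $G_n=F_n$. Then $0<\omega\le1/\varepsilon$, and $\psi_n'(\omega)\ge\varepsilon^4$ by (1.2). Each eigenvalue of $T_n$ above $\omega$ contributes at least $1/N$ to $1-\psi_n'(\omega)$. So there are fewer than $l$ of them, and (6.1) follows.

Suppose instead $G_n=F^{\underline B_n}$. Then $\varepsilon\le-m_{G_n}(1)\le G_n([0,1))/\varepsilon$, so $\lambda_l^{\underline B_n}<1$. For $v$ in the range of $P_{(l)}$, (2.1) gives
$$\|\mathbf W_n^*v\|\ge\|Vv\|-\|L^*v\|\ge(1-\sqrt{l/N})\|v\|.$$
By matching, $P_{(l)}W_nW_n^*P_{(l)}\ge\delta P_{(l)}$ for some $\delta>0$ and all large $n$. Since $\underline B_n\ge\lambda_l^{T_n}W_n^*P_{(l)}W_n$, we get $\delta\lambda_l^{T_n}\le\lambda_l^{\underline B_n}<1$. This proves (6.1).

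Next we match the resolvents. Let $M_n=D^2+CW_nW_n^*C$ on $\mathbb C^n$, and let $\mathbf M_n$ be its counterpart on $\mathcal H_1$. Split $Cv$ by $P_{(l)}$, and use (2.1), (6.1) and $C=T_n^{1/2}D$. This gives
$$\|\mathbf W_n^*Cv\|\ge(1-\sqrt{l/N})\|Cv\|-\sqrt{c_nK}\,\|Dv\|.$$
Since $\|Cv\|^2+\|Dv\|^2=\|v\|^2$, the operators $\mathbf M_n$ are bounded below by a positive constant. So $M_n^{-1}$ and $\mathbf M_n^{-1}$ are matched.

The identities
$$(I+B_n)^{-1}=DM_n^{-1}D,\qquad(I+\underline B_n)^{-1}=I-W_n^*CM_n^{-1}CW_n$$
also hold in the model. Therefore, for every $\varphi$ continuous on $[0,\infty]$, $\varphi(B_n)$ is matched with $\varphi(\mathbf B_n)$, and $\varphi(\underline B_n)$ with $\varphi(\underline{\mathbf B}_n)$.

Let $I_\varepsilon=[1-\varepsilon/2,1+\varepsilon/2]$. Take $\varphi$ equal to $1$ on $I_\varepsilon$ and supported in $(1-\varepsilon,1+\varepsilon)$. By hypothesis and the remark after (2.4), one of $\varphi(\underline B_n)$ and $\varphi(\underline{\mathbf B}_n)$ is zero. The other therefore tends to zero in norm. Thus, for large $n$,
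$$I_\varepsilon\text{ misses }S_{F_n}\text{ and the spectra of }B_n\text{ and }\mathbf B_n.\tag{6.2}$$

We now compare the two choices of $G_n$. Let $0\le\varphi\le1$ be continuous on $[0,\infty]$, and let $j=j_n$ index the smallest diagonal entry of $\varphi(\underline B_n)$. By matching and (2.4),
$$\int\varphi\,dF^{\underline B_n}\ge\|e_je_j^*\varphi(\underline B_n)e_je_j^*\|=\|e_je_j^*\varphi(\underline{\mathbf B}_n)e_je_j^*\|+o(1)\ge\int\varphi\,dF_n+o(1).$$
The same holds for $1-\varphi$. Hence $\int\varphi\,d(F^{\underline B_n}-F_n)\to0$ for every $\varphi$ continuous on $[0,\infty]$.

By (6.2) we may apply this to functions that agree with $(\lambda-1)^{-1}$ and $(\lambda-1)^{-2}$ off $I_\varepsilon$. Recall that $m_{G_n}(1)\le-\varepsilon$ and $m_{G_n}'(1)\ge m_{G_n}(1)^2$. With $\omega_n=-1/m_n(1)$, we conclude that
$$\omega_n>0\text{ for large }n,\qquad\omega-\omega_n\to0,\qquad\gamma_{G_n}(1)-\gamma_{F_n}(1)\to0.\tag{6.3}$$

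By Lemma 1.1 and (6.2), the function $-1/m_n$ maps $I_\varepsilon$ into the complement of the spectrum of $T_n$. Its derivative $m_n'/m_n^2$ is at least $1$. So $T_n$ has no eigenvalue within $\varepsilon/2$ of $\omega_n$. With (6.2) and (6.3), this proves (i). It also shows that $P^{T_n}(\omega)=P^{T_n}(\omega_n)$ for large $n$, and this projection belongs to $\mathcal D_n$.

Finally, take a continuous $\varphi$ equal to $0$ to the left of $I_\varepsilon$ and $1$ to the right. By (6.2), $P^{B_n}(1)=\varphi(B_n)$ and $P^{\mathbf B_n}(1)=\varphi(\mathbf B_n)$. Hence
$$\|P^{B_n}(1)-P^{T_n}(\omega)\|=\|P^{\mathbf B_n}(1)-P^{T_n}(\omega_n)\|+o(1).\tag{6.4}$$
By Lemmas 1.1 and 2.2 and by (1.2), the square of the norm on the right is at most $1-\gamma_{F_n}(1)$. Together with (6.3), this gives (ii). □

## 7. Proof of Theorem 1.3.

Choose $\omega$ with $\limsup\lambda^{T_n}_{k_n+1}<\omega<t$ and $\psi'(\omega)>0$. The support of $H$ lies to the left of $\omega$. Near $\omega$, we have $\psi_n\to\psi$ and $\psi_n'\to\psi'$ uniformly. By Lemma 1.1 and (2.5), $x_n=\psi_n(\omega)$ belongs to $\mathcal G_\varepsilon(F_n)$ for some $\varepsilon$ and all large $n$.

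Theorem 1.2 shows that, almost surely, $\widehat P_n=P^{B_n}(x_n)$ for large $n$ and
$$\limsup\|\widehat P_n-P_n\|^2\le1-\omega\psi'(\omega)/\psi(\omega).$$
Letting $\omega\uparrow t$ along a sequence gives the upper bound.

For the lower bound, keep $\omega$ fixed. Let $t_n=\lambda_{k_n}^{T_n}$, let $u_n$ be a corresponding unit eigenvector, and put $v_n=u_n\otimes\Omega$. Since $L^*v_n=0$, we have $Y^*v_n=\sqrt{t_n}\,Vv_n$, and Lemma 2.1(ii) applies to $Vv_n$. For $z=\psi_n(w)$ with $|w|$ large, it gives
$$\langle\mathbf B_n(\mathbf B_n-z)^{-1}v_n,v_n\rangle=\frac{t_n}{t_n-w}.$$
So the spectral measure $\pi_n$ of $\mathbf B_n$ at $v_n$ has Stieltjes transform $-1/[z(1+t_nm_n(z))]$. It follows that $\pi_n$ converges weakly to the probability measure $\pi$ with transform $-1/[z(1+tm(z))]$, where $m=m_{F^{c,H}}$.

On a neighborhood of $[\psi(\omega),\infty)$ we have $m=-1/\psi^{-1}$. The only singularity of the transform there is a simple pole at $\psi(t)$, at which $\pi$ has mass $t\psi'(t)/\psi(t)$. By (6.4), almost surely,
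$$\|\widehat P_n-P_n\|^2\ge\|(I-P^{\mathbf B_n}(x_n))v_n\|^2+o(1)=\pi_n([0,x_n])+o(1)\to1-\frac{t\psi'(t)}{\psi(t)}.\qquad\square$$
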